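# Adaptive Gains in Aggregated Domain Generalization Are Bounded by Record Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated domain generalization discards domain labels to protect the sources of the data, and then tries to learn a classifier that adapts to the domain. We prove a trade-off between these two aims. Suppose that $N$ domains with densities are drawn i.i.d., that the class set $\mathcal Y$ is finite, and that each of $T=nN$ records comes from a uniformly chosen domain. Call a domain *exposed* if a grouping sampled from the posterior puts two of its records together, and let $\delta$ be the expected fraction of records in exposed domains. We show that the aggregated sample improves on the pooled Bayes predictor by at most
$$\delta\big(3\log(e/\delta)+\log|\mathcal Y|\big)+O\big(T^{-1}\log T\big)$$
nats per record. No separation, dimension or moment condition is needed. The bound is informative when $n\ll\sqrt N$, and there its dependence on $\delta$ is tight up to the logarithm. With exactly $n$ records per domain, a term $O(n^{-1}\log n)$ is added.

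The attacker in this theorem knows the population and is computationally unbounded. A second theorem gives an attack that uses only polynomially many calls to the learner. It applies to estimators that subsample their input, under a condition on the distribution of domain sizes.

## 1. Introduction

A domain-adaptive classifier predicts from an input together with the distribution that the input came from [2, 3]. Training one normally requires knowing which records share a domain. When the domains are people or devices, this grouping is sensitive.

Thomas, Mahajan, Pentland and Dubey [1] proposed to remove the grouping and train on the *aggregated* records. Their method clusters the records into pseudo-domains and adapts to these. It performs about as well as a method that uses domain labels. Their analysis assumes that clusters of features align with clusters of domains, and they suggest weakening this assumption.

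The proposal raises a question that does not depend on clustering. **Can aggregated data support adaptation while hiding which records belong together?** A learner might use weak dependence among very many subsets of records without identifying any of them. We bound how much it can gain in this way. Our contributions are as follows.

- **Adaptation is bounded by linkage (Theorem 1).** For i.i.d. domains with densities and finitely many classes, the gain per record over the pooled Bayes predictor is $O(\delta\log(e|\mathcal Y|/\delta))$ plus a remainder. The remainder is $O(\log T/T)$ for random domain sizes and $O(\log n/n)$ for equal sizes. If $\delta$ and the remainder are small, changing a small fraction of the records makes the sample i.i.d.

- **Consequences for learning (Corollaries 1 and 2).** The bound limits every pseudo-domain method. We give adaptive problems that need only $O(d)$ records with domain labels. For random sizes and large $d$, solving them from $O(d)$ aggregated records forces a constant exposure rate.

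- **The learner yields an attack (Theorem 2).** Suppose that an estimator subsamples its input and learns a parameter that the pooled distribution does not reveal. Its pairwise influence scores then correlate with the true grouping. The loss in this reduction is constant for a cubic power law of domain sizes, polynomial in $n$ for geometric sizes, and at most exponential in $n$ for Poisson sizes.

The results concern many sources with moderately many records each. When $n\gtrsim\sqrt N$, as in the standard vision benchmarks, a random grouping already exposes many domains and Theorem 1 says nothing.

## 2. Related Work

**Domain Generalization.** The two-level sampling model is due to Blanchard et al. [2], and Dubey et al. [3] developed adaptive classifiers for it. Zhu et al. [4] quantify how much domain information lowers the Bayes risk. Lin et al. [5] show that invariant features are in general not identifiable without environment labels. Such worst-case impossibility results leave open which distributions do allow learning. Our inequality holds separately for each distribution over domains.

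**Shuffled Data.** For shuffled pairs, Bai and Hsing [6] and Jiao, Wu and Xu [7] determine when dependence is detectable, in terms of the likelihood-ratio operator. Han and Niles-Weed [8] compare a permutation mixture, which has one record per component, with an i.i.d. sample under $\chi^2$ conditions. Villani and Yang [9] locate recovery and detection thresholds for planted hypergraph matchings of fixed order. Chen et al. [11] find an effective sample size for learning when a graph of candidate matches is given.

Gong, Wu and Xu [10] show that a shuffled regression coefficient can be estimated even when no positive fraction of the matching is recoverable. Our bound likewise permits learning a few parameters at a vanishing exposure rate. To our knowledge, no earlier result bounds the information in shuffled groups by the success of linkage, uniformly over distributions and group sizes.

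**Information and Overlap.** In Gaussian channels, information and posterior overlap are related by the I-MMSE identity [12]. Our model has no additive noise, and we use a counting argument instead. Restricting a partition function by its overlap with a reference configuration is the idea of Franz and Parisi [13]. Comparing the truth with a posterior sample is also central to the proof of the spread lemma in [14]. Bounding an elementary symmetric polynomial by its generating function after conditioning is a standard step, used for matchings in [9].

**Accuracy and Privacy Attacks.** Fingerprinting arguments show that accurate learners reveal *membership* [15, 16, 17]. Theorem 2 is a second-order analogue that reveals *links*. Its scores are subsampled influences [18], read as Fourier coefficients as in [19].

## 3. Approach

A domain $D$ is a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ is standard Borel and $\mathcal Y$ is finite. Its feature marginal is $D_X$. Domains are drawn from a distribution $\mathfrak P$, and $\mu=\mathbb E D$ is the *pooled* distribution. Logarithms are natural.

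### 3.1 Aggregated Domain Generalization

Fix integers $N\ge1$ and $n\ge2$, and put $T=nN$. Draw $D_1,\dots,D_N$ i.i.d. from $\mathfrak P$. Independently, draw an assignment $a$ uniformly from a set $\mathcal A\subseteq[N]^T$. We consider two choices.

- **Random sizes:** $\mathcal A=[N]^T$, so a domain has $n$ records on average.
- **Equal sizes:** $\mathcal A$ consists of the assignments that use every value exactly $n$ times. This is the model of [1].

Given the domains and $a$, the records $z_t=(x_t,y_t)\sim D_{a_t}$ are independent. The learner sees only $z=(z_1,\dots,z_T)$. We write $x$ and $y$ for the vectors of features and classes.

**Adaptive Gain.** Let $H(Y\mid X)$ be the conditional entropy under $\mu$. This is the log-loss of the pooled Bayes predictor $\mu(\cdot\mid x_t)$. Define
$$\Gamma=T\,H(Y\mid X)-H(y\mid x).$$
Thus $\Gamma$ is the total log-loss saved by the best sequential predictor that sees all the features and all earlier classes. Anything that a single input reveals about its domain is already used by $\mu(\cdot\mid x_t)$.

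**Exposure.** The attacker knows $\mathfrak P$ but not $D_1,\dots,D_N$. It sees $z$ and samples an assignment $b$ from the posterior distribution of $a$. A group $b^{-1}(j)$ is *linked* if it contains two records $t\ne t'$ with $a_t=a_{t'}$. Let $E$ be the union of the linked groups, and put
$$\delta=\mathbb E|E|/T .$$
We have $\delta>0$, since $b=a$ with positive probability.

The triples $(a,b,z)$ and $(b,a,z)$ have the same law. Hence $\delta$ is also the expected fraction of records in exposed domains, as defined in the abstract.

The attacker cannot succeed by forming large groups, because $b$ is uniform on $\mathcal A$. The group of a given record contains at most $n(n+2)/2\le n^2$ pairs in expectation. A grouping drawn independently of the data therefore achieves exposure at most $n^2/N$.

### 3.2 Obtaining Links from a Learner

Posterior sampling may be intractable. The following attack needs only the ability to run an estimator $\hat\theta$ with values in $\mathbb R^d$.

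> **Algorithm 1: Pairwise influence attack**
>
> **Input.** A dataset $S$ and an estimator $\hat\theta$. Put $B=\binom{|S|}2$.
>
> 1. For $k=1,\dots,B$, draw independent fair signs $\varepsilon^k_t$, $t\in S$. Let $u_k$ be the output of $\hat\theta$ on the records with sign $+1$.
> 2. Obtain $u'_1,\dots,u'_B$ in the same way, with fresh signs.
> 3. Give the pair $\{t,t'\}$ the score
> $$A_{tt'}=\Big\|\frac1B\sum_{k=1}^B\varepsilon_t^k\varepsilon_{t'}^k\,(u_k-u_k')\Big\|_2 .$$

## 4. Theoretical Guarantees

**Background.** The first theorem needs one regularity condition.

**Assumption 1 (Densities).** *Almost every domain has a density $f_D=dD/d\mu$, jointly measurable in $(D,z)$.*

This holds if $\mathcal X$ is countable, or if the domains have densities with respect to one $\sigma$-finite measure. Define
$$\psi(\delta)=\delta\big(3\log(e/\delta)+\log|\mathcal Y|\big),\qquad
R=\begin{cases}\log(e\sqrt T)&\text{for random sizes},\\ \log(e\sqrt T)+N\log(e^2n)&\text{for equal sizes}.\end{cases}$$
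The function $\psi$ is increasing and concave on $(0,1]$.

**Results.** The main theorem bounds both the adaptive gain and the distance from an i.i.d. sample.

**Theorem 1.** *Under Assumption 1, the following hold in both size models.*

*(a) $\Gamma\le T\psi(\delta)+R$.*

*(b) There is a coupling of $z$ with $\tilde z\sim\mu^{\otimes T}$ such that*
$$\frac1T\,\mathbb E\,\#\{t:z_t\ne\tilde z_t\}\le\delta+\sqrt{\frac{3\delta\log(e/\delta)+R/T}{2}} .$$

**Remark 1 (Discussion).** Both bounds increase with $\delta$. They therefore hold under any privacy guarantee that limits the exposure achieved by attackers whose output is uniform on $\mathcal A$.

For random sizes, convexity gives the simpler bound $\Gamma\le T\,\mathbb E\,\mathrm{KL}(N^{-1}\sum_iD_i\,\|\,\mu)$. That bound reflects an attacker who already knows the $N$ domains, and it is useless when they are nearly mutually singular. Theorem 1 uses an attacker who sees the same records as the learner.

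**Remark 2 (Proof idea).** The likelihood ratio against $\mu^{\otimes T}$ is a sum over assignments, and its second moment may be infinite. Outside $E$, however, a posterior sample separates every pair of records that share a domain. We show that the sum over assignments with this property has expected logarithm $O(\log T)$ for random sizes, *whatever $\mathfrak P$ is*. The key is to take the logarithm after averaging over the records but before averaging over the true domains. Specifying $E$ accounts for the terms in $\delta$.

The first consequence covers methods that cluster training and test features together, even if the test records come from the training domains.

**Corollary 1 (Prediction).** *Suppose that Assumption 1 holds and $T$ is even. A predictor sees all $T$ feature vectors and the first $T/2$ classes. On any remaining record, its error probability is at least the pooled Bayes error minus $\sqrt{\psi(\delta)+R/T}$.*

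The second consequence concerns generalization to a fresh domain. An adaptive classifier $F(x,D_X)$ is given the exact feature marginal of that domain.

Call the following a *$d$-sign problem*. Fix a law for $D_X$ and functions $j(x,D_X)\in[d]$ and $\chi(x,D_X)\in\{\pm1\}$. For $x\sim D_X$, require that $j$ is uniform and that $\mathbb E[\chi\mathbf 1\{j=k\}\mid x]=0$ for each $k$. The class is $y=\theta_j\chi$, where $\theta$ is uniform on $\{\pm1\}^d$. The pooled Bayes error is $1/2$ and the adaptive Bayes error is zero.

**Corollary 2 (Learning).** *Let $\theta$ be random. Suppose that the distributions $\mathfrak P_\theta$ satisfy Assumption 1 and share both $\mu$ and the law of $D_X$. Let $\bar\delta$ be the mean over $\theta$ of the exposure under $\mathfrak P_\theta$. Then*
$$I(\theta;z)\le T\psi(\bar\delta)+R .$$
*In particular, if a learner for a $d$-sign problem has expected error at most $1/2-\gamma$ on a fresh domain, where $\gamma>0$, then*
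$$T\psi(\bar\delta)\ge2\gamma^2d-R .$$

Here the attacker knows the population parameter $\theta$, as in fingerprinting attacks.

**Black-Box Linkage.** For the second theorem, the domains contribute i.i.d. numbers of records, independent of the domains. These numbers are distributed as $M$, where $\Pr(M=m)=p_m$. Let $S$ be the aggregated dataset.

**Assumption 2 (Size profile).** *We have $\mathbb EM^2<\infty$ and, with the convention $0/0=0$,*
$$W=\sup_{m\ge2}\frac{\mathbb E(M-m+1)_+}{p_m\binom m2}<\infty .$$

Appendix C verifies three cases:

- $W\le8$ if $p_m\propto m^{-3}$ on $\{1,\dots,m_{\max}\}$;
- $W\le(n+1)^2$ for geometric sizes with mean $n$;
- $W\le e^n$ for Poisson sizes with mean $n$.

Let $s(D)\in\mathbb R^d$ satisfy $\|s\|_2\le1$, $\mathbb Es(D)=0$ and $\mathbb E[s(D)D]=0$. For $\|\theta\|_2\le1$, put
$$d\mathfrak P_\theta=(1+\langle\theta,s\rangle)\,d\mathfrak P .$$
The last condition on $s$ says that the pooled distribution does not depend on $\theta$.

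Let $\hat\theta$ be a bounded, order-invariant, possibly randomized estimator. It is run on $S'$, which keeps each record of $S$ independently with probability $1/2$. At $\theta=0$, define
$$\Delta=\sum_k\partial_{\theta_k}\mathbb E_\theta\hat\theta_k(S'),\qquad V=\mathbb E\|\hat\theta(S')-\mathbb E\hat\theta(S')\|_2^2,\qquad N_{\rm eff}=\Delta^2/V .$$
For a locally unbiased estimator, $\Delta=d$ and $V$ is the mean squared error. The Cramér–Rao inequality gives $N_{\rm eff}\le N$, even for an estimator that sees the domains themselves. Thus $N_{\rm eff}$ is an effective number of domains.

**Theorem 2.** *Suppose that Assumption 2 holds and $\Delta>0$. At $\theta=0$, the scores of Algorithm 1 satisfy*
$$\mathbb E\sum_{\text{same-domain pairs}}A_{tt'}\ge\frac\Delta W,\qquad \mathbb E\sum_{\text{all pairs}}A_{tt'}^2\le3V .$$
*Let $\Pi=N\,\mathbb E\binom M2$ be the expected number of same-domain pairs, and put $\lambda=N_{\rm eff}/(12W^2\Pi)$. The list of pairs with $A_{tt'}\ge\Delta/(2W\Pi)$ has expected length at most $\Pi/\lambda$. In expectation it contains at least $\lambda\Pi$ same-domain pairs.*

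**Remark 3 (Discussion).** Fix the size distribution, and suppose that the estimator has $N_{\rm eff}=\Omega(N)$. The attack then lists $O(N)$ of the $\Theta(N^2)$ pairs and finds a constant fraction of all true links, in expectation. Computing the scores requires no knowledge of $\mathfrak P$.

## 5. Examples

### 5.1 Tightness

The dependence on $\delta$ in Theorem 1(a) cannot be improved by more than a logarithmic factor above the chance level.

**Proposition 1.** *Take random sizes, $|\mathcal Y|\ge2$ and $\alpha\in[n^2/N,1/2]$. There is a distribution $\mathfrak P$ on a finite record space with $\delta\le6\alpha$ and $\Gamma\ge\frac13\alpha T\log|\mathcal Y|$.*

### 5.2 A Problem That Is Easy with Domain Labels

Let a feature vector be $(j,u,w)$, with independent coordinates given the domain. The index $j$ is uniform on $[d]$. Each domain has a fair type $\chi\in\{\pm1\}$.

- If $\chi=+1$, the bit $u$ is constant within the domain, and its value is a fair coin.
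- If $\chi=-1$, the bit $u$ is a fresh fair coin for every record.

The coordinate $w$ has an arbitrary domain-specific distribution, chosen independently of these coins and subject to Assumption 1. It may make the domains easy or impossible to cluster.

The type is determined by $D_X$ but is independent of any single feature vector. So $y=\theta_j\chi$ defines a $d$-sign problem.

**Proposition 2.** *In either size model, if $2\le n\le d$, a learner with domain labels has expected error at most $\exp(-T/(16d))$ on this problem.*

Domain labels thus give small error with $T=O(d)$. Now take random sizes, fix $C,\gamma>0$, and let $d$ be large. Suppose that some learner reaches error $1/2-\gamma$ from $T\le Cd$ aggregated records. Corollary 2 then gives $\bar\delta\ge c(C,\gamma)>0$, whatever $w$ is. For equal sizes, the same holds once $n$ exceeds a constant depending on $C$ and $\gamma$. Chance exposure is at most $n^2/N$.

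## 6. Discussion and Conclusion

With many sources, aggregated data allow a substantial gain over the pooled Bayes predictor only if a substantial fraction of the records lie in exposed domains. This holds up to the remainder $R/T$, and it applies to every algorithm.

The conclusion does not conflict with the experiments of [1]. Their benchmarks have few domains with many records each. Their classifier also predicts from one input at a time, so it can approach the pooled Bayes classifier but cannot beat it. Pseudo-domains may well help a restricted model to approach it.

Several questions remain open. Exposure means that two records of a domain are grouped together, which is weaker than recovering the domain. A bound in terms of individually linked records could extend beyond $n\approx\sqrt N$. We do not know whether the factor $\log(e/\delta)$ or the equal-size term $N\log(e^2n)$ is necessary. Finally, Theorem 2 does not give an efficient attack with polynomial loss for Poisson or equal sizes.

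## A. Proof of Theorem 1

Put $\beta=|\mathcal A|/N^T$. For random sizes, $\beta=1$. For equal sizes, the bounds $T!\ge(T/e)^T$ and $n!\le e\sqrt n\,(n/e)^n$ give
$$\beta=\frac{T!}{(n!)^NN^T}\ge(e\sqrt n)^{-N}.$$
In both cases,
$$\log(e\sqrt T)+2\log(1/\beta)\le R. \tag{1}$$

A *partial assignment* is a map $v$ from a set $\operatorname{dom}v\subseteq[T]$ into $[N]$. Let $D_1',\dots,D_N'$ be fresh i.i.d. domains, and define
$$q(v,z)=\mathbb E_{D'}\prod_{t\in\operatorname{dom}v}f_{D'_{v_t}}(z_t).$$
This is a probability density with respect to $\mu^{\otimes T}$, and it depends only on the records in $\operatorname{dom}v$. If $v$ and $c$ are defined on disjoint sets and have disjoint ranges, then
$$q(v\cup c,z)=q(v,z)\,q(c,z). \tag{2}$$

The density of $z$ and the posterior distribution are
$$p(z)=\frac1{\beta N^T}\sum_{c\in\mathcal A}q(c,z),\qquad \Pr(b=c\mid z,a)=\frac{q(c,z)}{\beta N^Tp(z)}\quad(c\in\mathcal A). \tag{3}$$

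Every logarithm bounded from above in this appendix has an integrable positive part, so the corresponding expectations may be added.

We need two lemmas. For $G\subseteq[T]$, call $c\in[N]^G$ *transversal* if the pairs $(a_t,c_t)$, $t\in G$, are distinct. Put
$$\Theta_G=N^{-|G|}\sum_{c\in[N]^G\text{ transversal}}q(c,z).$$

**Lemma 1.** *For the random set $G=[T]\setminus E$,*
$$\mathbb E\log\Theta_G\le\delta T\big(\log(e/\delta)+1\big)+\log(e\sqrt T)+\log(1/\beta).$$

*Proof.* Write $\omega=(D_1,\dots,D_N)$ and $K(D,D')=\int f_Df_{D'}\,d\mu$. Since $\mathbb E_Df_D=1$ almost everywhere, we have $\mathbb E_DK(D,D')=1$ for almost every $D'$. Put $K_{ij}=K(D_i,D_j')$.

First fix a deterministic set $G$ of size $g$. Given $\omega$ and $a$, the records are independent, so
$$\mathbb E[q(c,z)\mid\omega,a]=\mathbb E_{D'}\prod_{t\in G}K_{a_tc_t}.$$
The law of $a$ is at most $\beta^{-1}$ times the uniform law on $[N]^T$. A choice of $a|_G$ together with a transversal $c$ is exactly an injection $G\to[N]^2$. Therefore
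$$\mathbb E[\Theta_G\mid\omega]\le\beta^{-1}N^{-2g}\,g!\;\mathbb E_{D'}\,e_g\big((K_{ij})_{i,j}\big),$$
where $e_g$ is the elementary symmetric polynomial of degree $g$ in the $N^2$ entries.

Let $u=T/N^2$. The entries are nonnegative, so $e_g\le u^{-g}\prod_{i,j}(1+uK_{ij})$. Given $\omega$, the columns of $(K_{ij})$ are i.i.d. Hence
$$\mathbb E[\Theta_G\mid\omega]\le\beta^{-1}g!\,T^{-g}\,\Xi^N,\qquad \Xi=\mathbb E_{D'}\prod_{i=1}^N\big(1+uK(D_i,D')\big).$$
Since $g\le T$, we have $g!\,T^{-g}\le e\sqrt T\,e^{-g}$. Define
$$C_G=\beta^{-1}e\sqrt T\,e^{-|G|}\,\Xi^N .$$
Then $\mathbb E[\Theta_G/C_G]\le1$ for each deterministic $G$.

The variable $\Xi\ge1$ depends only on $\omega$. The $D_i$ are independent, so $\mathbb E\Xi=(1+u)^N$. Jensen's inequality gives
$$N\,\mathbb E\log\Xi\le N^2\log(1+u)\le T. \tag{4}$$

Now let $G=[T]\setminus E$. Summing over all its possible values gives
$$\mathbb E\big[\delta^{|E|}\Theta_G/C_G\big]\le\sum_{E'\subseteq[T]}\delta^{|E'|}=(1+\delta)^T\le e^{\delta T}.$$
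Jensen's inequality and $\mathbb E|E|=\delta T$ yield
$$\mathbb E\log\Theta_G\le\delta T\log(e/\delta)+\mathbb E\log C_G .$$
By (4),
$$\mathbb E\log C_G\le\log(1/\beta)+\log(e\sqrt T)-(1-\delta)T+T .$$
Adding the last two bounds proves the lemma. ∎

Let $\mathsf v=b|_E$ be the part of the attacker's assignment that consists of linked groups.

**Lemma 2.** *For every partial assignment $v$, let $\rho_v$ be a probability density with respect to $\mu^{\otimes T}$. Then*
$$\mathbb E\log\frac{\rho_{\mathsf v}(z)}{q(\mathsf v,z)}\le\delta T\big(2\log(e/\delta)+1\big)+R .$$

*Proof.* Put $\pi(v)=\Pr(\mathsf v=v\mid z,a)$. Consider a value of $b$ that gives $\mathsf v=v$, and write it as $v\cup c$, where $c$ is defined on $G=[T]\setminus\operatorname{dom}v$.

The set $\operatorname{dom}v$ is a union of whole groups of $b$, so the ranges of $v$ and $c$ are disjoint. No group of $c$ is linked, so $c$ is transversal. By (2) and (3),
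$$p(z)\,\pi(v)\le\beta^{-1}N^{-|\operatorname{dom}v|}\,q(v,z)\,\Theta_G. \tag{5}$$

Define
$$U=\Big(\frac\delta N\Big)^{|E|}\frac{\rho_{\mathsf v}(z)}{p(z)\,\pi(\mathsf v)}.$$
Averaging over $\mathsf v$ given $(z,a)$ cancels $\pi$. Averaging over $z$ then cancels $p$. Thus
$$\mathbb EU\le\sum_v\Big(\frac\delta N\Big)^{|\operatorname{dom}v|}\int\rho_v\,d\mu^{\otimes T}=(1+\delta)^T .$$
The last equality holds because each record is either unassigned or given one of $N$ values.

Almost surely $p(z)\pi(\mathsf v)>0$, and hence $q(\mathsf v,z)>0$. By (5), with $G=[T]\setminus E$,
$$\frac{\rho_{\mathsf v}(z)}{q(\mathsf v,z)}\le\beta^{-1}\delta^{-|E|}\,U\,\Theta_G .$$
Take logarithms and expectations. The bound $\mathbb E\log U\le\delta T$, Lemma 1 and (1) give the claim. ∎

*Proof of Theorem 1(a).* Let $f_D^X$, $q^X(v,x)$ and $p^X(x)$ be the feature marginals of $f_D$, $q(v,z)$ and $p(z)$, taken as densities with respect to $\mu_X$ or $\mu_X^{\otimes T}$. Then
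$$\frac{p(z)}{p^X(x)}=\frac{\Pr(y\mid x)}{\prod_t\mu(y_t\mid x_t)},\qquad \Gamma=\mathbb E\log\frac{p(z)}{p^X(x)} .$$
Set this ratio to $1$ where $p^X(x)=0$, and take
$$\rho_v(z)=q^X(v,x)\,\frac{p(z)}{p^X(x)} .$$
Integrating first over $y$ and then over $x$ shows that $\rho_v$ is a probability density.

Since $f_D(x_t,y_t)\le f_D^X(x_t)/\mu(y_t\mid x_t)$, we have
$$\log\frac{p(z)}{p^X(x)}
=\log\frac{\rho_{\mathsf v}(z)}{q(\mathsf v,z)}+\log\frac{q(\mathsf v,z)}{q^X(\mathsf v,x)}
\le\log\frac{\rho_{\mathsf v}(z)}{q(\mathsf v,z)}+\sum_{t\in E}\log\frac1{\mu(y_t\mid x_t)} .$$

To bound the sum, choose $t$ uniformly from $[T]$. The event $t\in E$ has probability $\delta$, and $\mathbb E[1/\mu(y_t\mid x_t)]\le|\mathcal Y|$. Conditional on this event, the mean of $1/\mu(y_t\mid x_t)$ is therefore at most $|\mathcal Y|/\delta$. By Jensen's inequality, the sum has expectation at most $\delta T\log(|\mathcal Y|/\delta)$.

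Lemma 2 now gives
$$\Gamma\le\delta T\big(2\log(e/\delta)+1+\log(|\mathcal Y|/\delta)\big)+R=T\psi(\delta)+R.\qquad∎$$

*Proof of Theorem 1(b).* Let $\nu_E$ be the conditional density of $z_G$ given $E$, with respect to $\mu^{\otimes G}$. For values of $E$ that have probability zero, take $\nu_E=1$.

Put $\rho_v=q(v,z)\,\nu_{\operatorname{dom}v}$. The two factors depend on disjoint sets of records, so $\rho_v$ is a probability density. Lemma 2 gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_G\mid E)\,\|\,\mu^{\otimes G}\big)\le3\delta T\log(e/\delta)+R .$$

Marton's inequality [20] states that any law $\nu$ on $\mathcal Z^g$ has a coupling with $\mu^{\otimes g}$ whose expected Hamming distance is at most $\sqrt{g\,\mathrm{KL}(\nu\|\mu^{\otimes g})/2}$. Apply it conditionally on $E$ to construct $\tilde z_G$, and fill the coordinates in $E$ with fresh draws from $\mu$.

Given any value of $E$, the vector $\tilde z$ has law $\mu^{\otimes T}$. The coordinates in $E$ contribute at most $\delta T$ to the expected distance. Concavity of the square root bounds the remaining contribution as claimed. ∎

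## B. Proofs of the Corollaries

*Proof of Corollary 1.* Put
$$g_t=H(Y\mid X)-H(y_t\mid x,y_1,\dots,y_{t-1}).$$
These numbers are nonnegative and sum to $\Gamma$. They are nondecreasing, because the records are exchangeable and conditioning reduces entropy. Hence $g_{T/2+1}\le2\Gamma/T$.

The number $g_t$ is the expected KL divergence of the conditional law of $y_t$ from $\mu(\cdot\mid x_t)$. By Pinsker's inequality, their expected total variation distance at $t=T/2+1$ is at most $\sqrt{\Gamma/T}$. The optimal accuracies differ by at most this amount. Exchangeability covers the other test records, and Theorem 1(a) finishes the proof. ∎

*Proof of Corollary 2.* The law $Q$ with density $p^X(x)$ with respect to $\mu^{\otimes T}$ does not depend on $\theta$. Therefore
$$I(\theta;z)\le\mathbb E_\theta\,\mathrm{KL}\big(\mathrm{Law}(z\mid\theta)\,\|\,Q\big)=\mathbb E_\theta\Gamma_\theta\le T\psi(\bar\delta)+R,$$
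by Theorem 1(a) and concavity.

In a $d$-sign problem, $\mu(y\mid x)=1/2$ for every $\theta$, so this bound applies. Draw a test pair $(x,D_X)$ conditional on $j=k$. This pair is independent of $(\theta,z)$, so $F(x,D_X)\chi(x,D_X)$ is a randomized estimate of $\theta_k$ from $z$. Call its error probability $\epsilon_k$.

The average of the $\epsilon_k$ is at most $1/2-\gamma$. Independence of the signs and the inequalities of Fano and Pinsker give
$$I(\theta;z)\ge\sum_kI(\theta_k;z)\ge2\sum_k(1/2-\epsilon_k)^2\ge2\gamma^2d.\qquad∎$$

## C. Proof of Theorem 2

Let $g(S)=\mathbb E[\hat\theta(S')\mid S]$. Represent $S'$ by fair signs $\varepsilon_t$, and define
$$\hat g_{tt'}(S)=\mathbb E[\varepsilon_t\varepsilon_{t'}\hat\theta(S')\mid S].$$
Expanding over the four values of $(\varepsilon_t,\varepsilon_{t'})$ gives
$$\hat g_{tt'}(S)=g(S)-g(S-t)-g(S-t')+g(S-t-t'), \tag{6}$$
where subtraction denotes deleting a record.

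**Same-domain pairs.** Let $S_0$ be the data of $N-1$ domains. Independently, draw $D\sim\mathfrak P$ and i.i.d. records $z_1,z_2,\dots$ from $D$. Put
$$S_m=S_0\uplus\{z_1,\dots,z_m\},\qquad h_m=\mathbb E\langle s(D),g(S_m)\rangle .$$
Differentiating the likelihood ratio $\prod_i(1+\langle\theta,s(D_i)\rangle)$ at zero gives $\Delta=N\sum_mp_mh_m$.

We have $h_0=0$ because $\mathbb Es(D)=0$, and $h_1=0$ because $\mathbb E[s(D)D]=0$. For $m\ge2$, let $\kappa_m=\mathbb E\|\hat g_{12}(S_m)\|_2$, where the subscripts refer to $z_1$ and $z_2$. Exchangeability, (6) and $\|s\|_2\le1$ give
$$h_m-2h_{m-1}+h_{m-2}=\mathbb E\langle s(D),\hat g_{12}(S_m)\rangle\le\kappa_m .$$
Summing twice yields $h_\ell\le\sum_{m=2}^\ell(\ell-m+1)\kappa_m$. Consequently,
$$\Delta\le N\sum_{m\ge2}\mathbb E(M-m+1)_+\,\kappa_m\le WN\sum_{m\ge2}p_m\binom m2\kappa_m=W\,\mathbb E\sum_{\text{same-domain pairs}}\|\hat g_{tt'}(S)\|_2 .$$

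Given $S$, the vector inside the norm in Algorithm 1 has mean $\hat g_{tt'}(S)$. Thus $\mathbb E[A_{tt'}\mid S]\ge\|\hat g_{tt'}(S)\|_2$, which proves the first inequality.

**All pairs.** Put $V_S=\mathbb E[\|\hat\theta(S')-g(S)\|_2^2\mid S]$, so that $\mathbb EV_S\le V$. The products $\varepsilon_t\varepsilon_{t'}$ are orthonormal and have mean zero. Bessel's inequality gives
$$\sum_{\text{all pairs}}\|\hat g_{tt'}(S)\|_2^2\le V_S .$$
Each of the $B$ independent terms in a score has second moment $2V_S$. Hence
$$\mathbb E[A_{tt'}^2\mid S]\le\|\hat g_{tt'}(S)\|_2^2+2V_S/B .$$
Summing over the $B$ pairs and averaging over $S$ proves the second inequality.

**Thresholding.** Put $\tau=\Delta/(2W\Pi)$. The expected length of the list is at most $3V/\tau^2=\Pi/\lambda$.

Unlisted same-domain pairs contribute at most $\tau\Pi=\Delta/(2W)$ to the expected sum of scores. The listed same-domain pairs therefore contribute at least $\Delta/(2W)$. By Cauchy–Schwarz, their expected number is at least
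$$\frac{(\Delta/(2W))^2}{3V}=\lambda\Pi.\qquad∎$$

**Values of $W$.** Let $m\ge2$.

- If $p_\ell=c\,\ell^{-3}$ on $\{1,\dots,m_{\max}\}$ and $m\le m_{\max}$, then $\mathbb E(M-m+1)_+\le c\sum_{\ell\ge m}\ell^{-2}\le c/(m-1)$. The ratio defining $W$ is at most $2m^2/(m-1)^2\le8$.

- If $p_\ell=(1-\eta)\eta^\ell$ with $\eta=n/(n+1)$, then $\mathbb E(M-m+1)_+=\eta^m/(1-\eta)=(n+1)^2p_m$.

- For Poisson sizes, $p_{m+k}/p_m\le2n^k/(k+2)!$. Hence $\mathbb E(M-m+1)_+=\sum_{k\ge0}(k+1)p_{m+k}\le e^np_m$.

## D. Proofs for the Examples

*Proof of Proposition 1.* Let $\mathcal X=\{0,1,\dots,L\}$. With probability $\alpha$, a domain is *tagged*: it is a point mass at a uniform element of $[L]\times\mathcal Y$. Otherwise it has feature $0$ and a uniform class. Then $H(Y\mid X)=\log|\mathcal Y|$.

The probability that two tagged domains share a feature value tends to zero as $L\to\infty$. Outside this event, all records with the same nonzero feature have the same class. Thus
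$$H(y\mid x)\le\big((1-\alpha)T+\alpha N\big)\log|\mathcal Y|+o(1).$$
Since $T\ge2N$, this gives $\Gamma\ge\frac13\alpha T\log|\mathcal Y|$ for large $L$.

To bound $\delta$, fix a record $t$. It has a nonzero feature with probability $\alpha$. Otherwise, its group under $b$ consists entirely of records with feature $0$.

Condition on $z$, $b$ and the set of untagged domains. The true assignments of the records with feature $0$ are then i.i.d. and uniform on this set. By Hoeffding's inequality, the set has at least $N/4$ elements except with probability $e^{-N/8}$. The group of $t$ contains at most $n^2$ pairs in expectation. Therefore
$$\delta\le\alpha+e^{-N/8}+4n^2/N\le\alpha+5n^2/N\le6\alpha.\qquad∎$$

*Proof of Proposition 2.* If the first two records of a domain have different bits $u$, its type is $-1$. Each of its records then reveals one sign, $\theta_j=-y$.

Fix $k\in[d]$. A domain with $m\ge2$ records reveals $\theta_k$ with probability at least $\frac14(1-(1-1/d)^m)$. For every $m$, this probability is therefore at least
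$$\varphi(m)=\mathbf 1\{m\ge2\}\,\frac{\min(m,d)}{8d}.$$
Given the domain sizes $m_1,\dots,m_N$, these events are independent.

Multinomial counts are negatively associated [21], so the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the expectations. A binomial variable with integer mean $n$ has median $n$ [22]. Both facts are immediate for equal sizes. Hence $\mathbb E\varphi(m_1)\ge n/(16d)$, and
$$\Pr(\theta_k\text{ is not revealed})\le\mathbb E\prod_i\big(1-\varphi(m_i)\big)\le\Big(1-\frac n{16d}\Big)^N\le e^{-T/(16d)} .$$
On a fresh domain, the classifier reads $\chi$ from $D_X$. It is correct whenever $\theta_j$ has been revealed. ∎
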